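\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{propn}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{obs}[theorem]{Observation}
\newtheorem{conv}[theorem]{Convention}
\newtheorem{rmk}[theorem]{Remark}
\newtheorem{qst}[theorem]{Question}
\numberwithin{equation}{section}

\newcommand{\mch}{\mathcal{H}}
\newcommand{\mcg}{\mathcal{G}}
\newcommand{\eps}{\epsilon}
\newcommand{\trv}{\mathbf{t}}
\newcommand{\ldim}{\operatorname{Ldim}}
\newcommand{\vc}{\operatorname{VC}}
\newcommand{\thr}{\operatorname{Thr}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\rstr}{{\upharpoonright}}

\title[Critical values for $\epsilon$-saturation]{Critical values and growth rates for $\epsilon$-saturation of Littlestone classes and stable graphs}
\author{Claude}
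\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $\epsilon$-saturation of a hypothesis class or graph is its closure under almost unanimous weighted votes. For each Littlestone class we determine the value of $\epsilon$ below which the saturations of all its restrictions are uniformly Littlestone. This value is at least $1/(d+1)$, where $d$ is the VC dimension, and may be much larger. Just below $1/(d+1)$ we find a new regime, in which saturation can raise the Littlestone dimension exponentially and the worst-case threshold dimension is doubly exponential. For graphs, we prove that when $\epsilon<1/(64d)$ both the VC and the Littlestone dimension grow by at most a constant factor. This range is optimal up to the constant.
\end{abstract}

\setcounter{tocdepth}{1}
\maketitle

\section{Introduction}

A weighted set of hypotheses which is almost unanimous at every point behaves much like a single hypothesis. Malliaris, Medrano Mart\'in del Campo and Moran \cite{MMM} studied the class $\mch_\infty(\eps)$ obtained from $\mch$ by repeatedly adding such votes, with dissent less than $\eps$ allowed. Let $\ell=\ldim(\mch)<\infty$ and $d=\vc(\mch)$. Their main theorem \cite[Theorems 7.1, 8.1]{MMM} says that $\mch_\infty(\eps)$ is Littlestone if $\eps<1/(Cd)$, for an absolute constant $C>12$, and can have infinite VC dimension if $\eps>1/(d+1)$. For graphs they obtain stability of the saturation when $\eps<2^{-(\ell+1)}$. They ask what happens between the two bounds for classes, whether a bound on $\eps$ in terms of $d$ suffices for graphs, and whether a saturation can be a VC class without being Littlestone. We address all three questions.

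First we locate the critical $\eps$ class by class (Theorem \ref{t:critical}). We define the \emph{radius} $r\leq d$ of $\mch$. If $\eps<1/(r+1)$, the saturations of $\mch$ and of all its restrictions are Littlestone, with a uniform bound. If $\eps>1/(r+1)$, even their VC dimensions are unbounded. For instance, if $\mch$ has $o(n^2)$ traces on $n$ points, every $\eps<1/3$ is safe, however large $d$ is.

Next we measure the growth. For $\eps\leq 1/(d+1)$, the threshold dimension of $\mch_\infty(\eps)$ is at most doubly exponential in $\ell$. For $d\geq76$ this is attained throughout the interval $\frac{6}{7(d-10)}\leq\eps\leq\frac1{d+1}$, where the Littlestone dimension can reach $2^{\ell/(8d)}$ (Theorems \ref{t:growth} and \ref{t:summary}). For $\eps<1/(Cd)$ it grows only linearly in $\ell$, so there is a second transition before stability is lost. The growth of the Littlestone dimension in this interval is determined only up to one exponential.

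We then extend the main theorem of \cite{MMM} to graphs (Theorem \ref{t:graphs}). If $\eps<1/(64d)$, the saturation has VC dimension at most $64d$ and Littlestone dimension at most $64\ell$. For $\eps>1/(d+1)$ both can be infinite (\S\ref{ex:graph}). Finally, \S\ref{ex:vc} gives a Littlestone class whose saturation has finite VC dimension and infinite Littlestone dimension.

Our tools are good sets \cite{MS}, Matou\v{s}ek's proof of the fractional Helly theorem \cite{Mat}, the Erd\H{o}s--Hajnal stepping-up construction \cite{EHR}, and the online learning approach to virtual trees of \cite{MM}.

\tableofcontents

\section{Notation}

\begin{itemize}
\item A class $(X,\mch)$ is a nonempty family of subsets of $X$, identified with their characteristic functions. Its restriction to $Y\subseteq X$ is $\mch\rstr Y=\{h\cap Y:h\in\mch\}$, whose members are called traces.
\item $\ldim(\mch)$ is the greatest height of a mistake tree shattered by $\mch$, and $\mch$ is Littlestone if this is finite. We write $\ell^*$ for the Littlestone dimension of the dual class.
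\item $\thr(\mch)$ is the greatest length of a half-graph, that is, of points $x_j$ and hypotheses $h_i$ with $h_i(x_j)=1$ iff $i<j$.
\item Graphs may have loops, and $E(v,w)\in\{0,1\}$ denotes adjacency. The dimensions of a graph are those of its class of neighborhoods.
\item Distributions have finite support, $0<\eps<1/2$, $\mathbb N=\{1,2,\dots\}$, and $\binom{n}{\leq d}=\sum_{i\leq d}\binom ni$.
\end{itemize}

\section{Preliminaries: saturation, good sets, experts}

\begin{defn}[\cite{MMM}]
A distribution $\pi$ on $\mch$ is an \emph{$\eps$-hypothesis representing} $f:X\to\{0,1\}$ if $\pi\{h:h(x)\neq f(x)\}<\eps$ for all $x\in X$. Let $\mch_0(\eps)=\mch$, let $\mch_{n+1}(\eps)$ consist of the functions represented by $\eps$-hypotheses of $\mch_n(\eps)$, and let $\mch_\infty(\eps)=\bigcup_n\mch_n(\eps)$.
\end{defn}

Call $f$ \emph{$k$-realizable} in $\mch$ if on any $k$ or fewer points it agrees with a member of $\mch$. The following are immediate by induction on $n$. The last uses a union bound, as in \cite[Claim 7.2]{MMM}.

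\begin{obs}\label{o:basic}
Saturation is monotone in the class, and $\mch_\infty(\eps)\rstr Y\subseteq(\mch\rstr Y)_\infty(\eps)$. If $k\eps\leq1$, every member of $\mch_\infty(\eps)$ is $k$-realizable in $\mch$.
\end{obs}

We use the Sauer--Shelah bound: a class of VC dimension at most $d$ has at most $\binom n{\leq d}$ traces on $n$ points, and this is at most $(en/d)^d$ for $n\geq d\geq1$. We also use the following results.

\begin{fact}\label{f:dims}
For every class, $\ldim\geq\lfloor\log_2\thr\rfloor$, and $\ldim$ is finite iff $\thr$ is \cite{Sh,Hodges}. Moreover $\ldim=O((\thr+1)^6)$ \cite{Terry}, and $\ell^*\leq\frac32\cdot9^{\ldim}$ \cite{HL}.
\end{fact}

\begin{fact}[Good sets, \cite{MS}]\label{f:good}
Let $\ell^*<\infty$ and $0<\delta<1/2$. Every finite nonempty $X_0\subseteq X$ has a subset $Z$ with $|Z|\geq\delta^{\ell^*}|X_0|$ such that, for each $h\in\mch$, one of $Z\cap h$ and $Z\setminus h$ has size less than $\delta|Z|$.
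\end{fact}

Indeed, otherwise $\ell^*+1$ rounds of splitting produce a dual tree of height $\ell^*+1$.

\begin{fact}[Online learning]\label{f:online}
\
\begin{enumerate}
\item The mistake bound of any deterministic online learner for $\mch$ is at least $\ldim(\mch)$ \cite{Lit}.
\item Any $M$ learners can be combined into one which makes at most $2.41(q+\log_2M)$ mistakes whenever one of them makes at most $q$ \cite{LW}.
\item If $\ldim(\mch)\leq\ell$, then for each $T$ there are at most $\binom T{\leq\ell}$ functions on finite sequences of points, called experts, with the following property. For all $h\in\mch$ and $x_1,\dots,x_T$, some expert $F$ has $F(x_1,\dots,x_t)=h(x_t)$ for all $t\leq T$ \cite{BPS}.
\end{enumerate}
\end{fact}

\section{The critical $\epsilon$ of a Littlestone class}

For integers $a,b\geq-1$, not both $-1$, let
\[ B_Y(a,b)=\{S\subseteq Y:|S|\leq a\text{ or }|Y\setminus S|\leq b\}. \]
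Put $\rad(a,b)=\max(a,b)$ if one of $a,b$ is $-1$, and $\rad(a,b)=\max(a,b)+1$ otherwise.

\begin{defn}
The \emph{radius} of $\mch$ is the largest value of $\rad(a,b)$ such that $B_Y(a,b)\subseteq\mch\rstr Y$ for arbitrarily large finite $Y\subseteq X$. It is $0$ if there is no such pair.
\end{defn}

The family $B_Y(a,b)$ shatters every subset of $Y$ of size $a+b+1$, and $\rad(a,b)\leq a+b+1$. So the radius is at most the VC dimension. Also, if $\mch$ has $o(n^s)$ traces on $n$ points, where $s\in\mathbb N$, then $\max(a,b)<s$ for all relevant pairs, so the radius is at most $s$.

\begin{theorem}\label{t:critical}
Let $\mch$ be a Littlestone class of VC dimension $d$ and radius $r$.
\begin{enumerate}
\item Suppose $\eps<1/(r+1)$ or $\eps\leq1/(d+1)$. Then there is $K$ such that
\[ \thr\big((\mch\rstr Y)_\infty(\eps)\big)<K^{\ell^*+1}\quad\text{for every }Y\subseteq X. \]
In particular $\mch_\infty(\eps)$ is Littlestone. If $\eps\leq 1/(d+1)$, then $K$ depends only on $d$.
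\item Suppose $\eps>1/(r+1)$. Then there are arbitrarily large finite $Y\subseteq X$ such that $(\mch\rstr Y)_\infty(\eps)$ contains every subset of $Y$.
\end{enumerate}
\end{theorem}

The proof in \cite{MMM} uses only that members of the saturation are $k$-realizable for $k\leq1/\eps$. That cannot suffice here. For infinite $X$ the class $B_X(a,a)$ has radius $a+1$, yet every function is $(2a+1)$-realizable in it. So we begin by studying the saturations of these families directly.

\begin{claim}\label{c:balls}
Let $|Y|=n<\infty$ and $\mathcal B=B_Y(a,b)$.
\begin{enumerate}
\item If $\eps\leq1/(a+b+2)$, then $\mathcal B_\infty(\eps)=\mathcal B$.
\item If $0\leq a,b\leq d<n/2$ and $\eps\big(\rad(a,b)+\frac n{n-2d}\big)\leq1$, then $\mathcal B_\infty(\eps)=\mathcal B$.
\item If $\eps>1/(\rad(a,b)+1)$, then $\mathcal B_\infty(\eps)$ contains every subset of $Y$.
\end{enumerate}
\end{claim}

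\begin{proof}
(1) A set outside $\mathcal B$ contains $a+1$ points and omits $b+1$ points. No member of $\mathcal B$ agrees with it on these, so Observation \ref{o:basic} applies.

(2) Suppose an $\eps$-hypothesis of $\mathcal B$ represents $S\notin\mathcal B$. Complementing if necessary, which exchanges $a$ and $b$, assume $|Y\setminus S|\geq n/2$. Let $\gamma$ be the weight of the members omitting at most $b$ points. Each of them errs on a fraction at least $1-2d/n$ of $Y\setminus S$, so $\gamma<\eps n/(n-2d)$. Every other member errs on one of any $a+1$ fixed points of $S$, so $1-\gamma\leq(a+1)\eps\leq\rad(a,b)\eps$. Adding these contradicts the assumption.

(3) We may assume $a\geq b$. We obtain the sets $S\neq Y$ of size $j\geq a+1$ by induction on $j$. If $b=-1$, the uniform distribution on the $(j-1)$-element subsets of $S$ represents $S$ with error at most $1/j\leq1/(a+1)<\eps$, and this works for $S=Y$ too. If $b\geq0$, then $Y\in\mathcal B$. The uniform distribution on those subsets together with $Y$ has error at most $1/(j+1)\leq1/(a+2)<\eps$.
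\end{proof}

Next we show that every large set has a subset on which $\mch$ is exactly one of these families. This is a finite version of Shelah's theorem that in a stable theory indiscernible sequences are indiscernible sets \cite{Sh}. We apply Ramsey's theorem only to a set whose size is independent of $\ell^*$, which keeps the bound exponential. The counting step is taken from \cite{Mat}.

\begin{claim}\label{c:homog}
For all $d\geq0$ and $n\geq1$ there is $K=K(n,d)$ as follows. If $\mch$ is Littlestone and $\vc(\mch)\leq d$, then every finite $X_0\subseteq X$ with $|X_0|\geq K^{\ell^*+1}$ has an $n$-element subset $U$ with $\mch\rstr U=B_U(a,b)$ for some $a,b\leq d$.
\end{claim}

\begin{proof}
Choose $N$ so that every $4$-coloring of the subsets of size at most $d$ of an $N$-element set has a subset of size $n+d$ on which the color depends only on cardinality. Choose $M\geq\max(N,2)$ with
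\[ 4\binom M{\leq d}\binom N{d+1}<\binom M{d+1}, \]
and let $K=2M$. Fact \ref{f:good} with $\delta=1/K$ gives $Z\subseteq X_0$ with $|Z|\geq 2M$, which each $h\in\mch$ splits into a majority side and a minority side of size less than $|Z|/(2M)$.

Call a $(d+1)$-element subset of $Z$ \emph{bad} if it lies in the minority side of some $h$. Let $p$ be the fraction of bad sets, and let $Z'$ be a random $M$-element subset of $Z$. Fix a bad set $S$ and a minority side containing it. Given $S\subseteq Z'$, with probability at least $1/2$ no other point of $Z'$ lies in this minority side. In that case $S$ or $Z'\setminus S$ is a trace of $\mch$ on $Z'$. Taking expectations,
\[ \frac p2\binom M{d+1}\leq2\binom M{\leq d}. \]
Hence $p\binom N{d+1}<1$, and some $N$-element set $W\subseteq Z$ has no bad subset.

Every trace on $W$ is now \emph{small} (it has at most $d$ points) or \emph{large} (it omits at most $d$ points). Color each subset of $W$ of size at most $d$ according to whether it is contained in a small trace and whether it is disjoint from a large trace. Take a homogeneous $W'$ of size $n+d$, and any $U\subseteq W'$ of size $n$.

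Let $a\leq d$ be largest such that the $a$-element subsets of $W'$ are contained in small traces, with $a=-1$ if there are no small traces. Each small trace meets $W'$ in at most $a$ points. So every $a$-element subset of $W'$ is exactly the intersection of $W'$ with a small trace. A subset of $U$ of size at most $a$ can be padded to size $a$ with points of $W'\setminus U$. Thus the small traces restrict on $U$ to precisely the sets of size at most $a$. Treating the large traces symmetrically gives $b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:critical}]
Part (2) follows from Claim \ref{c:balls}(3) and monotonicity.

For (1), we first choose an even $n\geq2d+2$ such that whenever $|U|=n$ and $\mch\rstr U=B_U(a,b)$ with $a,b\leq d$, this family equals its own saturation. If $\eps\leq1/(d+1)$, take $n=2d+2$. Then $a+b+1\leq d$ and Claim \ref{c:balls}(1) applies.

If instead $\eps<1/(r+1)$, take $n$ so large that $\eps(r+\frac n{n-2d})\leq1$ and that none of the finitely many pairs $a,b\leq d$ with $\rad(a,b)>r$ occurs on an $n$-element set. If one of $a,b$ is $-1$, then $a+b+2=\rad(a,b)+1\leq r+1$ and Claim \ref{c:balls}(1) applies. Otherwise Claim \ref{c:balls}(2) applies.

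Let $K=K(n,d)$, and suppose $(\mch\rstr Y)_\infty(\eps)$ has a half-graph of length $K^{\ell^*+1}$. Apply Claim \ref{c:homog} to its points to get $U$. Some hypothesis of the half-graph contains exactly $n/2>d$ points of $U$, so its trace is not in $B_U(a,b)$. But by Observation \ref{o:basic} its trace lies in $(\mch\rstr U)_\infty(\eps)=B_U(a,b)$, a contradiction. Fact \ref{f:dims} now shows that $\mch_\infty(\eps)$ is Littlestone.
\end{proof}

\section{Growth of dimension for intermediate $\epsilon$}

By Theorem \ref{t:critical} and Fact \ref{f:dims}, for $\eps\leq1/(d+1)$ the threshold dimension of $\mch_\infty(\eps)$ is at most doubly exponential in $\ell$. In this section we show that both exponentials are needed.

\begin{theorem}\label{t:growth}
Let $d\geq76$, $\ell\geq16d$ and $\eps\geq\frac6{7(d-10)}$. There is a finite class $\mch$ with $\vc(\mch)\leq d$ and $\ldim(\mch)\leq\ell$ such that
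\[ \ldim(\mch_\infty(\eps))\geq2^{\ell/(8d)}\qquad\text{and}\qquad\thr(\mch_\infty(\eps))\geq2^{2^{\ell/(8d)}}. \]
\end{theorem}

The condition $d\geq76$ is equivalent to $\frac6{7(d-10)}\leq\frac1{d+1}$. The construction uses two binary words of length $6j$. Each is used to forbid a pattern, which keeps the VC dimension near $6j$. A word containing both can be simplified in nearly $7j$ disjoint ways, so it can be recovered as an almost unanimous vote of simpler words.

\begin{conv}
Fix $j,T\geq1$, and let $u=(10)^{3j}$ and $v=(110)^{2j}$. For $w\in\{0,1\}^T$ and $z\in\{u,v\}$, let $t_z(w)$ be the least $t$ such that $z$ is a subsequence of $w_1\cdots w_t$, or $\infty$ if there is none. A \emph{block} of $w$ is a maximal interval of ones.
\end{conv}

\begin{defn}
A word $w$ is \emph{simple} if $t_u(w)=\infty$ or $t_v(w)=\infty$. For $\beta\in\{0,1\}^T$, the word $w$ is \emph{$\beta$-admissible} if
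\[ w_t\leq\beta_t\ \text{ for all }t>t_u(w),\qquad w_t\geq\beta_t\ \text{ for all }t>t_v(w). \]
\end{defn}

Note that $\beta$ is $\beta$-admissible. A simple word has at most $4j$ blocks, since $(10)^{4j}$ contains both $u$ and $v$. Order words by their number of blocks, breaking ties by their number of ones.

\begin{claim}\label{c:moves}
Suppose $w$ is $\beta$-admissible and not simple. Then there are $7j-3$ pairwise disjoint sets of positions such that flipping any one of them gives a strictly smaller $\beta$-admissible word.
\end{claim}

\begin{proof}
Write $t_u,t_v$ for $t_u(w),t_v(w)$. Both positions carry a $0$. We use two kinds of moves.

At least $3j$ blocks lie before $t_u$. A \emph{fill} flips the interval of zeros between two consecutive such blocks. There are at least $3j-1$ fills.

Consider an embedding of $v$ ending at $t_v$. A block of length $m$ receives at most $\min(m,2)$ of the $4j$ ones of $v$, and has exactly $\min(m,2)$ endpoints. So there are at least $4j$ endpoints before $t_v$. A \emph{trim} flips one of them, other than the positions $t_u-1$ and $t_v-1$. There are at least $4j-2$ trims.

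These moves are disjoint, and each gives a smaller word $w'$. New ones occur only before $t_u$, and new zeros only before $t_v$. So $w'$ is $\beta$-admissible provided $t_z(w')\geq t_z(w)$ for $z\in\{u,v\}$. To check this, take an embedding of $z$ in $w'$ ending at $t=t_z(w')$. We use that $z$ begins with $1$, ends with $0$, and has neither $111$ nor $00$ as consecutive letters.

For a fill, the embedding does not end in the merged block and uses at most two of its positions. The word $w$ has at least two ones in that interval, so we can move the embedding to them. Hence $t_z(w)\leq t$.

For a trim at $s$, we may assume the embedding uses $s$, necessarily for a $0$. If $s$ is the left endpoint of its block, then $s>1$ and $w_{s-1}=0$. Position $s-1$ is unused, and we use it in place of $s$. Otherwise $w_{s+1}=0$ is unused, and we use $s+1$. This gives $t_z(w)\leq t$, except that when $s=t$ it may only give $t_z(w)\leq s+1$. But $t_z(w)\neq s+1$ by the definition of a trim, so $t_z(w)\leq t$ in that case too.
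\end{proof}

We now step up from words to a class on $X=\{0,1\}^T$, in the manner of \cite{EHR}. Let $\Delta(y,\beta)$ be the first position at which $y$ and $\beta$ differ, with $\Delta(\beta,\beta)=T+1$. With the convention $w_0=w_{T+1}=0$, define
\[ h_{\beta,w}(y)=w_{\Delta(y,\beta)},\qquad \mch=\{h_{\beta,w}:w\text{ is simple and $\beta$-admissible}\}. \]
A \emph{cylinder} is the set of points with a given prefix, and $C_s(\beta)$ is the cylinder given by the first $s$ letters of $\beta$. Observe that $h_{\beta,w}$ is constant on each cylinder not containing $\beta$.

\begin{claim}\label{c:reach}
If $\eps>1/(7j-3)$, then $\thr(\mch_\infty(\eps))\geq2^T$ and $\ldim(\mch_\infty(\eps))\geq T$.
\end{claim}

\begin{proof}
Fix $\beta$. We show by induction on $w$ that $h_{\beta,w}\in\mch_\infty(\eps)$ for every $\beta$-admissible $w$. This is clear for simple $w$. Otherwise take the $7j-3$ smaller words $w'$ from Claim \ref{c:moves}. The value at a given point depends on a single letter, which at most one move changes. So the uniform distribution on the $h_{\beta,w'}$ is an $\eps$-hypothesis representing $h_{\beta,w}$.

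In particular $h_{\beta,\beta}\in\mch_\infty(\eps)$ for every $\beta$. Now $h_{\beta,\beta}(y)=1$ iff $y$ precedes $\beta$ lexicographically. Listing $X$ in decreasing order gives a half-graph of length $2^T$, and Fact \ref{f:dims} gives the rest.
\end{proof}

\begin{claim}\label{c:vc}
$\vc(\mch)\leq6j+2$.
\end{claim}

\begin{proof}
Let $L=6j$, and suppose a set $S$ of size $L+3$ is shattered. Each $h_{\beta,w}$ is constant on one of any two disjoint cylinders, so no two disjoint cylinders each contain two points of $S$. Hence the cylinders at which $S$ branches form a chain. We can therefore list $S$ as $y^1,\dots,y^{L+3}$ and find $t_1<\dots<t_{L+2}$ with $\Delta(y^i,y^{i'})=t_i$ for $i<i'$. Put $y=y^{L+3}$.

Suppose $h_{\beta,w}\in\mch$ takes different values at $y^{L+2}$ and $y$. Then $\beta$ lies in the smallest cylinder containing both, so it agrees with $y$ before position $t_{L+2}$. Thus for $i\leq L+1$ we have $h_{\beta,w}(y^i)=w_{t_i}$ and $\beta_{t_i}=y_{t_i}$.

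If $y_{t_{L+1}}=0$, the pattern $u\,1\,0\,1$ on $S$ would give $t_u(w)<t_{L+1}$ and $w_{t_{L+1}}>\beta_{t_{L+1}}$. If $y_{t_{L+1}}=1$, the pattern $v\,0\,0\,1$ would give $t_v(w)<t_{L+1}$ and $w_{t_{L+1}}<\beta_{t_{L+1}}$. Either contradicts admissibility, so $S$ is not shattered.
\end{proof}

\begin{claim}\label{c:ldim}
$\ldim(\mch)\leq20j\log_2(2T+4)$.
\end{claim}

\begin{proof}
Fix a simple word $w$. Let $s_1<\dots<s_q$ be the $s\in\{0,\dots,T\}$ with $w_s\neq w_{s+1}$, so $q\leq8j$. Then $h_{\beta,w}(y)$ is the parity of the number of the nested cylinders $C_{s_1}(\beta),\dots,C_{s_q}(\beta)$ containing $y$.

Consider a learner which knows $w$ and the first $i$ of these cylinders, initially with $i=0$, and predicts using only those. If it errs at $y$, then $y\in C_{s_{i+1}}(\beta)$, and a prefix of $y$ reveals this cylinder. So it makes at most $8j$ mistakes on any $h_{\beta,w}$. There are at most $(T+2)^{8j}$ simple words. By Fact \ref{f:online}(1)--(2), $\ldim(\mch)\leq2.41\cdot8j\,(1+\log_2(T+2))$.
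\end{proof}

\begin{proof}[Proof of Theorem \ref{t:growth}]
Let $j=\lfloor(d-2)/6\rfloor$ and $T=\lfloor2^{\ell/(4d)-1}\rfloor-2$. By Claims \ref{c:vc} and \ref{c:ldim}, $\vc(\mch)\leq d$ and $\ldim(\mch)\leq4d\log_2(2T+4)\leq\ell$. Since $\ell/(4d)\geq4$, we have $T\geq2^{\ell/(4d)-2}\geq2^{\ell/(8d)}$. Finally $7j-3\geq(7d-67)/6>1/\eps$, so Claim \ref{c:reach} applies.
\end{proof}

\section{Conclusions for Littlestone classes}

In terms of $d$ and $\ell$ alone, there are at least three regimes. The middle one is new; the other two are included for comparison.

\begin{theorem}\label{t:summary}
Fix $d\geq76$ and $\eps$. Let $\Lambda(\ell)$ and $\Gamma(\ell)$ be the suprema of $\ldim(\mch_\infty(\eps))$ and $\thr(\mch_\infty(\eps))$, respectively, over classes with $\vc(\mch)\leq d$ and $\ldim(\mch)\leq\ell$. As $\ell\to\infty$:
\begin{enumerate}
\item[(a)] if $\eps<1/(Cd)$, with $C$ from \cite{MMM}, then $\Gamma(\ell)=2^{\Theta(\ell)}$ and $\Lambda(\ell)=\Theta(\ell)$;
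\item[(b)] if $\frac6{7(d-10)}\leq\eps\leq\frac1{d+1}$, then
\[ \Gamma(\ell)=2^{2^{\Theta(\ell)}}\qquad\text{and}\qquad 2^{\Omega(\ell)}\leq\Lambda(\ell)\leq2^{2^{O(\ell)}}; \]
\item[(c)] if $\eps>1/(d+1)$, both are infinite.
\end{enumerate}
\end{theorem}

\begin{proof}
In (b), the lower bounds are Theorem \ref{t:growth}, and the upper bounds follow from Theorem \ref{t:critical} and Fact \ref{f:dims}. Part (c) is \cite[Theorem 8.1(d)]{MMM}.

In (a), \cite[\S7]{MMM} shows that the saturation consists of majority votes of $p=O_d(1)$ members of $\mch$. Such votes have Littlestone dimension $O(\ell p\log p)$ by \cite{GGKM}, and Fact \ref{f:dims} then bounds $\Gamma$. Threshold functions on a finite line give the lower bounds.
\end{proof}

\section{Intermediate $\epsilon$ for stable graphs}

We recall the definitions of \cite[\S9]{MMM}, where $\eps<1/4$. A distribution $A$ on the vertices of a graph is \emph{$\eps$-good} if for each vertex $x$ there is $\trv(A,x)\in\{0,1\}$ with $A\{a:E(a,x)\neq\trv(A,x)\}\leq\eps$. It is \emph{$\eps$-excellent} if moreover for each $\eps$-good $B$ there is $\trv(A,B)\in\{0,1\}$ with $A\{a:\trv(B,a)\neq\trv(A,B)\}\leq\eps$. On pairs of excellent distributions $\trv$ is symmetric.

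Let $\mcg_0=\mcg$, with vertex set $V=V_0$. The graph $\mcg_{n+1}$, with vertex set $V_{n+1}$, is obtained by adding a vertex for each $\eps$-excellent distribution of $\mcg_n$ other than the point masses. Distributions with the same $\trv$-values are identified, and new adjacencies are given by $\trv$. The union of the $\mcg_n$ is $\mcg_\infty(\eps)$.

\begin{theorem}\label{t:graphs}
Let $\mcg$ be a graph with $\vc(\mcg)\leq d$, where $d\geq1$, and let $\eps<1/(64d)$. Then $\vc(\mcg_\infty(\eps))\leq64d$. If also $\ldim(\mcg)\leq\ell$, where $\ell\geq1$, then $\ldim(\mcg_\infty(\eps))\leq64\ell$. In particular, the saturation of a stable graph is stable for these $\eps$.
\end{theorem}

The obstacle identified in \cite[Remark 10.10]{MMM} is that the domain grows along with the class. We get around it by showing that the edge between two new vertices can be computed from their neighborhoods in the original graph.

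We use only one property of the construction, which follows from the definition of excellence. Each $v\in V_{n+1}\setminus V_n$ has a distribution $A_v$ on $V_n$ such that
\begin{equation}\label{e:chain}
\Pr_{a\sim A_v}[E(a,x)\neq E(v,x)]\leq\eps\quad\text{for all }x\in V_{n+1}.
\end{equation}
Any finite set of vertices lies in a finite set closed under taking supports of the $A_v$. Passing to the induced subgraph preserves \eqref{e:chain} and the bounds on the dimensions of $\mcg$. As trees and shattered sets are finite, \emph{we may assume that the whole graph is finite.}

The first claim is the argument of \cite[\S7]{MMM}, by $\eps$-nets and minimax, with explicit constants. See also \cite{BKS} for locally consistent types as averages.

\begin{claim}\label{c:rep}
Every vertex $v$ has a distribution $P_v$ on $V$ such that
\[ \Pr_{a\sim P_v}[E(a,b)\neq E(v,b)]\leq1/8\quad\text{for all }b\in V. \]
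\end{claim}

\begin{proof}
Let $k=64d$. By \eqref{e:chain}, a union bound and induction, on any $k$ points of $V$ the vertex $v$ agrees with some $a\in V$. Suppose the claim fails. By the minimax theorem there is a distribution $\mu$ on $V$ under which every $a\in V$ disagrees with $v$ with probability more than $1/8$.

Draw $b_1,\dots,b_n$ independently from $\mu$, where $n=5k$. For each $k$-element set $I$ of indices, choose $a_I\in V$ agreeing with $v$ on $(b_i)_{i\in I}$ and depending only on these points. Let $D_I=\{i:E(a_I,b_i)\neq E(v,b_i)\}$. Its expected size is at least $(n-k)/8=32d$. Fix a sample for which the average of $|D_I|$ over $I$ is at least $32d$.

There are at most $(en/d)^d=(320e)^d$ distinct sets $D_I$. Since $I\cap D_I=\emptyset$, a given set $D$ arises from at most $\binom{n-|D|}k\leq(4/5)^{|D|}\binom nk$ sets $I$. So the average of $(5/4)^{|D_I|}$ is at most $(320e)^d$, and convexity gives $(5/4)^{32}\leq320e$. This is false, as the left side exceeds $1200$ and the right side is less than $900$.
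\end{proof}

For any two vertices, define
\[ s(v,w)=\Pr_{b\sim P_w}[E(v,b)=1]. \]
The next claim is a variant of the familiar symmetry of pairs of good sets; compare \cite[Remark 9.5]{MMM}.

\begin{claim}\label{c:sym}
For all $v,w$ there is $c(v,w)=c(w,v)\in\{0,1\}$ within $1/6$ of both $s(v,w)$ and $s(w,v)$.
\end{claim}

\begin{proof}
Put $p=s(w,v)$ and $q=s(v,w)$. Draw $a\sim P_v$ and $b\sim P_w$ independently. The event that $E(w,a)=1$ and $E(v,b)=0$ has probability $p(1-q)$. On this event $E(a,b)$ differs from $E(w,a)$ or from $E(v,b)$. By Claim \ref{c:rep}, these two parts of the event have probability at most $p/8$ and $(1-q)/8$. Thus
\[ 8p(1-q)\leq p+(1-q),\qquad\text{and symmetrically}\qquad 8q(1-p)\leq q+(1-p). \]
For $x,y\in[0,1]$, the inequality $8xy\leq x+y$ implies $\min(x,y)\leq1/4$. It also implies that if one of $x,y$ is at least $3/4$, the other is at most $3/20<1/6$.

So $p\leq1/4$ or $1-q\leq1/4$. If $p\leq1/4$, the second inequality gives $q\leq1/6$, and then the first gives $p\leq1/6$. If $1-q\leq1/4$, we get $1-p\leq1/6$ and $1-q\leq1/6$ in the same way.
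\end{proof}

The gap between $1/6$ and $5/6$ now prevents the errors of successive stages from accumulating.

\begin{claim}\label{c:edge}
$c(v,w)=E(v,w)$ for all vertices $v,w$.
\end{claim}

\begin{proof}
It suffices to show $|s(v,w)-E(v,w)|<5/6$. For $v,w\in V$ this holds by Claim \ref{c:rep}. Assume the claim on $V_n$. Let $v\in V_{n+1}\setminus V_n$, and let $w\in V_{n+1}$ be any vertex such that $c(a,w)=E(a,w)$ for all $a\in V_n$. Averaging over $a\sim A_v$,
\begin{align*}
|s(v,w)-E(v,w)|&\leq\mathbb E_a|s(v,w)-s(a,w)|+\mathbb E_a|s(a,w)-E(a,w)|\\
&\qquad+\mathbb E_a|E(a,w)-E(v,w)|\\
&\leq\eps+1/6+\eps<5/6.
\end{align*}
Here the first term is bounded by applying \eqref{e:chain} at each point of the support of $P_w$, the second by Claim \ref{c:sym}, and the third by applying \eqref{e:chain} at $w$.

This proves the claim for $v$ new and $w\in V_n$. By symmetry of $c$ and $E$, every $w\in V_{n+1}$ now satisfies the assumption made above. So the same calculation covers pairs of new vertices.
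\end{proof}

It remains to compare a tree of virtual vertices with a sampled tree of original vertices. The use of experts for this purpose follows \cite{MM}.

\begin{proof}[Proof of Theorem \ref{t:graphs}]
By Claims \ref{c:rep}--\ref{c:edge}, for all $v,w$,
\begin{equation}\label{e:sample}
\Pr_{a\sim P_v,\ b\sim P_w}[E(a,b)\neq E(v,w)]\leq\tfrac18+\tfrac16=\tfrac7{24}.
\end{equation}
Take a shattered tree of height $T$, with internal nodes $w_\eta$, and with $v_\rho$ realizing the branch $\rho\in\{0,1\}^T$. Independently draw $b_\eta\sim P_{w_\eta}$ and $a_\rho\sim P_{v_\rho}$. Let $e_\rho\in\{0,1\}^T$ mark the levels along the branch $\rho$ at which $E(a_\rho,b_\eta)$ differs from the corresponding bit of $\rho$. By \eqref{e:sample}, we can fix the draws so that the average number of ones in $e_\rho$ is at most $7T/24$.

Let $F_\rho$ be an expert from Fact \ref{f:online}(3) which predicts the values of $a_\rho$ on the points $b_\eta$ along $\rho$. The pair $(F_\rho,e_\rho)$ determines $\rho$: at each node, take the prediction of $F_\rho$, correct it by $e_\rho$, and move to the indicated child. Let $\rho$ be uniformly random, and let $H$ be the binary entropy function. Subadditivity and concavity of entropy give
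\[ T\leq\log_2\binom T{\leq\ell}+T\,H(7/24). \]
If $T>64\ell$, the first term on the right is at most $T\,H(1/64)$. This is impossible, since $H(1/64)<0.117$ and $H(7/24)<0.871$.

For the VC dimension, regard a shattered set of size $T$ as a tree which is constant on each level, and draw one point $b_t$ per level. Replace $F_\rho$ by the trace of $a_\rho$ on these points. There are at most $\binom T{\leq d}$ traces, so the same calculation gives $T\leq64d$.
\end{proof}

\section{Examples}

\subsection{The range for graphs is optimal up to a constant}\label{ex:graph}

We adapt the example behind \cite[Theorem 8.1(d)]{MMM}. The new point is to verify excellence at every stage.

\begin{propn}
If $1/(d+1)<\eps<1/4$, there is a stable graph of VC dimension $d$ whose $\eps$-saturation has infinite VC dimension.
\end{propn}

\begin{proof}
Take as vertices the numbers $i\in\mathbb N$ and symbols $v_S$ for $S\subseteq\mathbb N$ with $|S|\leq d$. Join $i$ to $v_S$ when $i\in S$. There is no $K_{d+1,d+1}$, so the graph is stable. A shattered set lies on one side. On $\mathbb N$ the largest has size $d$, and on the other side a shattered set of size $m$ requires degree $2^{m-1}\leq d$. So the VC dimension is $d$.

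We show by induction that $\mcg_n$ has vertices $v_S$ for all $|S|\leq d+n$, and a map $\tau:V_n\to\mathbb N\cup\{0\}$ fixing $\mathbb N$, such that $E(v_S,x)=1$ iff $\tau(x)\in S$. This proves the proposition. For $n=0$ put $\tau(v_S)=0$.

Let $B$ be $\eps$-good in $\mcg_n$, and put $\lambda(S)=B\{x:\tau(x)\in S\}$. For $|S|\leq d+n$ this is at most $\eps$ or at least $1-\eps$. If $\lambda(\{i\})\geq1-\eps$ for some $i\in\mathbb N$, put $\tau(B)=i$. Otherwise put $\tau(B)=0$. In the latter case $\lambda(S)\leq\eps$ for all such $S$, by induction on $|S|$, because $2\eps<1-\eps$. In both cases $\trv(B,v_S)=1$ iff $\tau(B)\in S$.

For $|S|=d+n+1$, let $A_S$ be uniform on the vertices $v_{S\setminus\{i\}}$, $i\in S$. Against any good $B$, including a point mass, at most one of these dissents. So $A_S$ is $\eps$-excellent, and $\trv(A_S,B)=1$ iff $\tau(B)\in S$. Let $v_S$ be the corresponding new vertex, and put $\tau(x)=\tau(A_x)$ for every new vertex $x$. This completes the induction.
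\end{proof}

\subsection{A saturation which is VC but not Littlestone}\label{ex:vc}

This example answers \cite[Question 13.1]{MMM}. It also shows that Theorem \ref{t:critical}(2) needs the passage to restrictions: above the critical value, $\mch_\infty(\eps)$ itself may have finite VC dimension.

\begin{propn}
There is a Littlestone class $\mch$ such that for $1/4<\eps\leq1/3$ the class $\mch_\infty(\eps)$ has finite VC dimension and infinite Littlestone dimension.
\end{propn}

\begin{proof}
We start from the subsets of $\mathbb N$ of size at most three, and add points which block all votes except those leading to initial segments. Define $\varphi:\{0,1\}^4\to\{0,1\}$ by
\[ \varphi=1\text{ on }00{*}{*},\ 0{*}1{*},\ {*}0{*}1;\qquad\varphi=0\text{ on }{*}10{*},\ 1{*}{*}0,\ 11{*}{*}. \]
These rules are consistent, and the first five subcubes cover everything except $1111$. Hence:
\begin{enumerate}
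\item[(i)] each $p$ has two coordinates whose values determine $\varphi(p)$;
\item[(ii)] if $p\neq1111$, at most one way of changing a $1$ of $p$ to $0$ changes $\varphi(p)$;
\item[(iii)] if $p_3=p_4=1$ and $p\neq1111$, then $\varphi(p)=1$.
\end{enumerate}
For (ii), note that each of the first five subcubes fixes at most one coordinate to be $1$.

Let $X$ consist of $\mathbb N$ and the pairs $(\bar x,c)$, where $\bar x=(x_0<\dots<x_4)$ is from $\mathbb N$ and $c\in\{0,1\}$. Extend each $g\subseteq\mathbb N$ to $\hat g\subseteq X$ by
\[ \hat g(\bar x,c)=1\iff x_0\notin g\text{ and }\varphi(g(x_1),\dots,g(x_4))=c. \]
Let $\mch=\{\hat g:|g|\leq3\}$. On each of the three sorts of points, membership in $\hat g$ is a fixed Boolean combination of at most five instances of the stable relation $i\in g$, $|g|\leq3$. Stability is preserved by Boolean combinations \cite{Sh}, so $\mch$ is Littlestone. Call $g\subseteq\mathbb N$ \emph{tame} if it has the pattern $01111$ on no tuple $\bar x$.

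\emph{Every finite tame $g$ has $\hat g\in\mch_\infty(\eps)$.} We induct on $|g|$. If $|g|\geq4$, then $g$ consists of a nonempty initial segment and three larger elements. Removing any one of its four largest elements gives a tame set. At each point of $X$, at most one of these four removals changes the value of $\hat g$. This is clear on $\mathbb N$. At $(\bar x,c)$ with $x_0\in g$, only the removal of $x_0$ can matter. At $(\bar x,c)$ with $x_0\notin g$, use tameness and (ii). So the four sets represent $\hat g$ with error at most $1/4<\eps$. Initial segments are tame, so the threshold and Littlestone dimensions of $\mch_\infty(\eps)$ are infinite.

\emph{Every $f\in\mch_\infty(\eps)$ is $\hat g$ for a tame $g$.} By Observation \ref{o:basic}, $f$ is $3$-realizable in $\mch$. Put $g=f\cap\mathbb N$, fix $\bar x$, and let $p=(g(x_1),\dots,g(x_4))$. If $x_0\in g$, testing $x_0$ and $(\bar x,c)$ shows that $f(\bar x,c)=0$ for both $c$.

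Suppose $x_0\notin g$. Testing $x_0,(\bar x,0),(\bar x,1)$ shows that $f(\bar x,c)=1$ for exactly one $c$. Testing $(\bar x,c)$ with the two coordinates from (i) shows that $c=\varphi(p)$. Thus $f=\hat g$. If here $p=1111$, then $f$ contains $x_3$, $x_4$ and $(\bar x,0)$. By (iii), no member of $\mch$ does. So $g$ is tame.

The tame sets form a class of VC dimension at most $4$, and any $n$ points of $X$ involve at most $5n$ numbers. So $\mch_\infty(\eps)$ has at most $\binom{5n}{\leq4}$ traces on $n$ points, and its VC dimension is finite.
\end{proof}

\section{Open questions}

Theorem \ref{t:summary}(b) gives the order of growth of the threshold dimension, but not of the Littlestone dimension.

\begin{qst}
For fixed $d$ and $\eps=1/(d+1)$, can $\ldim(\mch_\infty(\eps))$ be doubly exponential in $\ldim(\mch)$?
\end{qst}

We have also not located two of the transitions exactly.

\begin{qst}
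As $d\to\infty$, at what value of $d\eps$ does the worst-case Littlestone dimension of $\mch_\infty(\eps)$ stop being linear in $\ell$? By Theorem \ref{t:growth} it is at most $6/7+o(1)$.
\end{qst}

\begin{qst}
Is there a stable graph of VC dimension $d$ whose saturation is unstable for some $\eps$ between $1/(64d)$ and $1/(d+1)$?
\end{qst}

\begin{thebibliography}{99}

\bibitem{BKS} M. Bays, I. Kaplan and P. Simon, \emph{Density of compressible types and some consequences}, arXiv:2107.05197.

\bibitem{BPS} S. Ben-David, D. P\'al and S. Shalev-Shwartz, \emph{Agnostic online learning}, COLT 2009.

\bibitem{EHR} P. Erd\H{o}s, A. Hajnal and R. Rado, \emph{Partition relations for cardinal numbers}, Acta Math. Acad. Sci. Hungar. 16 (1965), 93--196.

\bibitem{GGKM} B. Ghazi, N. Golowich, R. Kumar and P. Manurangsi, \emph{Near-tight closure bounds for Littlestone and threshold dimensions}, arXiv:2007.03668.

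\bibitem{HL} P. Hatami and C. Lalov, \emph{Littlestone dimension and its dual}, arXiv:2611.26721.

\bibitem{Hodges} W. Hodges, \emph{Encoding orders and trees in binary relations}, Mathematika 28 (1981), 67--71.

\bibitem{Lit} N. Littlestone, \emph{Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm}, Machine Learning 2 (1988), 285--318.

\bibitem{LW} N. Littlestone and M. K. Warmuth, \emph{The weighted majority algorithm}, Inform. and Comput. 108 (1994), 212--261.

\bibitem{MMM} M. Malliaris, O. Medrano Mart\'in del Campo and S. Moran, \emph{$\epsilon$-Saturation for stable graphs and Littlestone classes}, arXiv:2508.21807.

\bibitem{MM} M. Malliaris and S. Moran, \emph{Model theory and agnostic online learning via excellent sets}, Trans. Amer. Math. Soc. 377 (2024), 7753--7776.

\bibitem{MS} M. Malliaris and S. Shelah, \emph{Regularity lemmas for stable graphs}, Trans. Amer. Math. Soc. 366 (2014), 1551--1585.

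\bibitem{Mat} J. Matou\v{s}ek, \emph{Bounded VC-dimension implies a fractional Helly theorem}, Discrete Comput. Geom. 31 (2004), 251--255.

\bibitem{Sh} S. Shelah, \emph{Classification theory and the number of non-isomorphic models}, 2nd ed., North-Holland, 1990.

\bibitem{Terry} C. Terry, \emph{A polynomial bound on Shelah 2-rank}, arXiv:2612.17912.

\end{thebibliography}

\end{document}
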